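# Nearly Dimension-Free Regret for Multi-way Dynamic Matching with Unknown Arrival Rates

Claude

*Autonomous unpublished manuscript*

We consider multi-way dynamic matching with $n$ agent types and unknown arrival rates. Wei, Xu and Yu (2023) obtain regret $O(B+\sqrt n\,B\,r_{\max}/\epsilon^2)$ at all times, where $\epsilon$ is the general position gap, $B-1$ is the largest match size, and $r_{\max}$ is the largest reward. We give a deterministic policy with regret $O(r_{\max}\sqrt{\log n}/\epsilon)$ at all times when the fluid relaxation has a unique solution, and $O(r_{\max}\sqrt n/\epsilon)$ in general. The hidden constants are absolute, and the policy knows neither the rates, the gap, nor the horizon. Both bounds improve even on the guarantee of Wei, Xu and Yu for *known* rates, the first by an exponential margin in its dependence on $n$. We prove matching lower bounds, which determines the minimax regret jointly in $n$, $\epsilon$ and $r_{\max}$.

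## 1. Introduction

In a dynamic matching market, agents of finitely many types arrive one at a time and wait until a planner groups them into a feasible match. Kidney exchange and carpooling are standard examples. A policy has small regret *at all times* if, in every period, its expected reward is close to the best reward attainable in hindsight up to that period.

Constant regret is possible when the fluid relaxation has a positive general position gap (GPG) $\epsilon$. With known arrival rates and a fixed network, the optimal order is $1/\epsilon$ (Kerimov et al., 2024; Gupta, 2024). Wei et al. (2023) gave the first constant regret policy for unknown rates. Their bounds are
$$O\Big(B+\frac{\sqrt n\,B\,r_{\max}}{\epsilon^2}\Big)\ \text{ for unknown rates},\qquad O\Big(B+\frac{\sqrt n\,B\,r_{\max}}{\epsilon}\Big)\ \text{ for known rates}.$$
These bounds leave open how much it costs to learn the rates. They also leave open whether regret must grow polynomially with the size of the network, even when the rates are known.

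We answer both questions. The relevant measure of complexity is the number $N$ of facets of the cone generated by the matches with zero reduced reward. We show that the minimax regret is
$$\Theta\Big(\frac{r_{\max}\sqrt{\min\{n,\log N\}}}{\epsilon}\Big),$$
whether or not the rates are known. If the fluid relaxation has a unique solution, which holds for almost every reward vector, then $N=n$. In that case the factor $\sqrt n\,B/\epsilon^2$ becomes $\sqrt{\log n}/\epsilon$. For all instances it becomes at most $\sqrt n/\epsilon$. Neither bound can be improved, even with matches of at most three agents.

The main idea is to give each agent type its own time scale. Our policy schedules matches against a moving average of past arrivals, with a window roughly proportional to the arrival rate of each type. This choice equalizes the noise across types. The smoothed arrival vector then stays in the optimal cone with high probability, although it may lie far outside the ball of radius $\epsilon$ that the GPG guarantees. A sequential test selects the overall scale of the windows from the data.

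### 1.1. Related Literature

**Dynamic Matching with Known Rates.** Regret of order $1/\epsilon$ is attained by periodic re-solving (Kerimov et al., 2024) and by the sum-of-squares policy (Gupta, 2024). For two-way networks it is also attained by the longest-queue policy (Kerimov et al., 2025) and by static priorities (Kerimov et al., 2026), the latter with constants polynomial in $n$. He et al. (2026) treat longest-queue policies with abandonment. The $\Omega(1/\epsilon)$ lower bound of Kerimov et al. (2024) concerns fixed networks. These papers normalize the gap in different ways, which affects the dependence on $n$. We use the Euclidean gap of Wei et al. (2023) throughout.

**Unknown Rates.** Nazari and Stolyar (2019) obtain asymptotically optimal reward by scheduling virtual matches and realizing them later. Wei et al. (2023), the closest work to ours, add an empirical dual solution and obtain constant regret. We adopt this separation of scheduling from realization, and the second half of our Proposition 1 follows their Proposition 3. Learning has also been studied when resources are available offline (Jasin, 2015; Li and Zhang, 2026), where regret is measured only at the end of the horizon.

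**Smoothing and Queueing Techniques.** Moving averages are used in inventory theory to trade order variability against inventory (Balakrishnan et al., 2004). Steering a backlog toward a convex set is in the spirit of Blackwell (1956) and Gupta (2024), and we analyze it through the recursion of Lindley (1952). The doubling trick and our concentration tools are standard. To our knowledge, the rate-proportional windows, the resulting bound in terms of facets, and the lower-bound constructions are new to dynamic matching.

## 2. Model Setup

We use the model of Wei et al. (2023). There are $n$ agent types and $d$ matches. Match $m$ uses one agent of each type in a nonempty set $\mathcal A(m)$ and earns reward $r_m$. Let $M\in\{0,1\}^{n\times d}$ be the incidence matrix, $r_{\max}=\max_m r_m$, and $B=\max_m|\mathcal A(m)|+1$.

The system starts empty. One agent arrives in each period $t\ge1$, and $A(t)=e_i$ if its type is $i$. The vectors $A(t)$ are i.i.d. with mean $\lambda$. After each arrival, the planner may realize any number of matches among the waiting agents.

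**Assumption 1.** *Every type $i$ has a self-match $\{i\}$ with reward $r_i\ge0$. There is at least one larger match, and each such match satisfies $r_m>\sum_{i\in\mathcal A(m)}r_i$.*

In particular $n\ge2$ and $r_{\max}>0$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\operatorname{dist}_1$ denotes distance in the $\ell_1$ norm.

### 2.1. Performance Measure

Let $\mathsf R^{\pi,t}$ be the reward of policy $\pi$ through period $t$. Let $\mathsf R^{*,t}$ be the largest reward obtainable from the first $t$ arrivals. The regret at all times is
$$\sup_{t\ge0}\ \mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big].$$

## 3. Main Results

### 3.1. Fluid Relaxation and General Position Gap

For $b\in\mathbb R^n_+$, define
$$F(b)=\max\{\langle r,x\rangle: Mx=b,\ x\ge0\}=\min_{U\in\mathcal U}\langle U,b\rangle,\qquad \mathcal U=\{U\in[0,r_{\max}]^n: M^\top U\ge r\}.\tag{1}$$
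The equality is linear programming duality: self-matches force $U\ge0$, and truncating $U$ at $r_{\max}$ preserves feasibility. The function $F$ is superadditive and $r_{\max}$-Lipschitz in $\ell_1$. The fluid relaxation is (1) with $b=\lambda$. By concavity of $F$,
$$\mathbb E[\mathsf R^{*,t}]\le tF(\lambda).\tag{2}$$

A match $m$ is *tight* for $U\in\mathcal U$ if $(M^\top U)_m=r_m$. Let $K(U)$ be the cone generated by the columns of the tight matches. By complementary slackness, for $b\ge0$,
$$b\in K(U)\iff F(b)=\langle U,b\rangle.\tag{3}$$

Let $\mathcal X=\{x\ge0:\sum_m x_m\le1\}$ and $\mathcal L_b(U)=\max_{x\in\mathcal X}\langle r-M^\top U,x\rangle+\langle U,b\rangle$.

**Definition 1** (General Position Gap; Wei et al., 2023). The vector $\lambda$ has a GPG of $\epsilon>0$ if a single $U^*$ is the unique minimizer of $\mathcal L_b$ over $\mathbb R^n$ for every $b$ with $\|b-\lambda\|_2\le\epsilon$.

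In this case we write $K^*=K(U^*)$, let $N$ be the number of facets of $K^*$, and set
$$\kappa=\sqrt{\min\{n,\log N\}}.$$

**Lemma 1.** *Suppose that $\lambda$ has a GPG of $\epsilon$. Then $U^*\in\mathcal U$, and $K^*$ contains the Euclidean ball of radius $\epsilon$ around $\lambda$. Moreover, $\epsilon\le1/n$ and $N\ge n$. If the fluid relaxation has a unique optimal solution, then $N=n$.*

The proof is in Appendix A, where we also explain why $N=n$ for almost every $r$.

### 3.2. The Smoothing Policy

We describe the policy with rewards scaled so that $r_{\max}=1$. In each period it chooses a *plan* $b(t)\in\mathbb R^n_+$, which is the fractional number of agents of each type that it intends to use.

**Scheduling and realization.** Starting from $f(0)=0$, let $z(t)$ be a basic optimal solution of the primal problem in (1) with right-hand side $f(t-1)+b(t)$. The policy schedules the matches $x(t)$ and carries over the remainder $f(t)$, where
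$$x(t)=\lfloor z(t)\rfloor,\qquad f(t)=M\big(z(t)-x(t)\big).\tag{4}$$
It then realizes outstanding scheduled matches, in any order, until none is feasible. To *reset* means to cancel all outstanding matches, self-match all waiting agents, set $f=0$, and restart the clock.

**Levels.** The policy proceeds through levels $L=L_0,2L_0,4L_0,\dots$, where $L_0$ is the smallest power of two that is at least $n$. The level is a guess of the attainable regret. Write $H=L^2$. Each level consists of a pilot followed by a main run.

The *pilot* lasts $\lceil H/n\rceil$ periods and uses the plan $b(t)=\frac1t\sum_{s\le t}A(s)$. Let $\widehat\lambda$ be its last plan. The window $\tau_i$ of type $i$ is the smallest power of two that is at least $H\min\{1,\widehat\lambda_i+1/n\}$. For every outcome of the pilot,
$$H/n\le\tau_i\le H,\qquad \sum_i\tau_i\le4H,\qquad \sum_i\sqrt{\lambda_i\tau_i}\le2L,\tag{5}$$
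where the last inequality is Cauchy–Schwarz.

The *main run* begins after a reset. Set $\mu(1)=0$. For $t\ge2$, let $\mu_i(t)$ be the average of $A_i(s)$ over the $\min\{t-1,\tau_i\}$ periods preceding $t$. The run has two stages.

- *Trial stage, $t\le2H$.* Choose $U(t)\in\arg\min_{U\in\mathcal U}\langle U,\mu(t)\rangle$. Set $b(t)=\mu(t)$ and $p(t)=0$.
- *Committed stage, $t>2H$.* Let $\widehat U=U(H+1)$ and $\widehat K=K(\widehat U)$. Set $U(t)=\widehat U$ and
$$b(t)\in\arg\min_{b\in\widehat K}\|p(t-1)+\mu(t)-b\|_1,\qquad p(t)=p(t-1)+\mu(t)-b(t).\tag{6}$$

Ties are broken lexicographically.

**Tests.** The main run monitors
$$\delta(t)=\sum_{s\le t}\big(\mu(s)-A(s)\big),\qquad Q(t)=\|\delta(t)\|_1+\|p(t)\|_1,\qquad G(t)=\sum_{s\le t\wedge2H}\langle U(s),A(s)-\mu(s)\rangle,$$
all of which are zero at $t=0$. It also monitors the signed distance
$$\phi(b)=\operatorname{dist}_1(b,\widehat K)-\operatorname{dist}_1(b,\mathbb R^n\setminus\widehat K).$$
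For $j\ge1$, let $\bar\phi_j$ be the average of $\phi(\mu(t))$ over $2^jH<t\le2^{j+1}H$. Let $\alpha$ be an absolute constant, fixed in Proposition 4. The run ends after period $t$ if one of the following tests fires.

- **(T1)** $G(t)>\alpha L$.
- **(T2)** $Q(t)>\alpha L+2t/L$.
- **(T3)** Either $t=4H$ and $\bar\phi_1>-46/L$, or $t=2^{j+1}H$ for some $j\ge2$ and $\bar\phi_j>\bar\phi_{j-1}+10\cdot2^{-j/4}/L$.

> **Algorithm 1** Smoothing policy.
>
> **for** $L=L_0,2L_0,4L_0,\dots$ **do**
> 1. Run the pilot, compute the windows $\tau_i$, and reset.
> 2. For $t=1,2,\dots$, observe $A(t)$, compute the plan $b(t)$ of the main run, schedule by (4), and realize. Stop when (T1), (T2) or (T3) fires.
> 3. Reset.

The only inputs are $M$ and $r$. Each period requires $O(n)$ linear programs, because for $b\in\widehat K$ the distance to the complement is the smallest exit distance along the $2n$ directions $\pm e_i$. The policy never enumerates facets.

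**Theorem 1.** *There are absolute constants $\alpha$ and $C$ such that the policy $\pi$ in Algorithm 1 has the following properties on every instance.*

*(a) If $\lambda$ has a GPG of $\epsilon$, then*
$$\sup_{t\ge0}\mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big]\le C\,\frac{r_{\max}\sqrt{\min\{n,\log N\}}}{\epsilon}.$$

*(b) For every $\lambda$ and every $t$, we have $\mathbb E[\mathsf R^{*,t}-\mathsf R^{\pi,t}]\le C\,r_{\max}\sqrt{nt}$.*

Part (a) improves Theorem 1 of Wei et al. (2023) by a factor of order at least $B/\epsilon$ on every instance. It improves their known-rate bound by a factor of order at least $B$. Part (b) shows that the same policy has square-root regret without a gap. The gain is largest in the generic case.

**Corollary 1.** *If $\lambda$ has a GPG of $\epsilon$ and the fluid relaxation has a unique optimal solution, then*
$$\sup_{t\ge0}\mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big]\le C\,\frac{r_{\max}\sqrt{\log n}}{\epsilon}.$$

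The next theorem shows that Theorem 1(a) and Corollary 1 are tight. Since $\epsilon\le1/n$ always holds, it covers the whole range of $\epsilon$ up to a constant factor.

**Theorem 2.** *Let $n\ge10$, $\bar N\ge n$ and $0<\epsilon\le10^{-7}/n$. There is an instance with $n$ types, matches of at most three agents, a GPG of $\epsilon$, and $N\le\bar N$, on which every policy $\pi$ satisfies*
$$\limsup_{t\to\infty}\mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big]\ge c\,\frac{r_{\max}\sqrt{\min\{n,\log\bar N\}}}{\epsilon}.$$
*This holds even if $\pi$ knows $\lambda$ and all future arrivals. For $\bar N=n$, the fluid relaxation of the instance has a unique optimal solution.*

Section 4 proves Theorem 1 and Corollary 1, and Section 5 proves Theorem 2.

### 3.3. Interpretation of the Windows

The following informal calculation explains the design. A moving average with window $\tau_i$ has standard deviation about $\sqrt{\lambda_i/\tau_i}$ and creates an inventory of about $\sqrt{\lambda_i\tau_i}$. With $\tau_i\approx\lambda_iL^2$, the inventories add up to about $L$, and the noise has standard deviation about $1/L$ in *every* direction.

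Each facet of $K^*$ is at distance at least $\epsilon$ from $\lambda$. The smoothed vector therefore respects all $N$ facets once $L\gtrsim\sqrt{\log N}/\epsilon$. Keeping it inside the ball of radius $\epsilon$ would instead require $L\gtrsim\sqrt n/\epsilon$.

## 4. Analysis of the Smoothing Policy

Throughout this section $r_{\max}=1$, and constants denoted by $C$ do not depend on $\alpha$ until $\alpha$ is fixed. Define the *loss* of a stretch of periods as its length times $F(\lambda)$, minus the reward collected during it. We ignore the nonnegative rewards earned at resets. By (2), the regret at time $t$ is at most the expected loss of the first $t$ periods. We establish two facts:

- **(I)** For every $\lambda$, level $L$ has expected loss $O(L)$ up to any fixed time.
- **(II)** If $L\ge200\kappa/\epsilon$, then level $L$ runs forever with probability at least $3/4$.

### 4.1. Scheduled and Realized Matches

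Consider a pilot or a main run, on its own clock. Let $R(t)$ be its reward through period $t$, let $q(t)$ be the vector of waiting agents, and put $\Delta(t)=\sum_{s\le t}(b(s)-A(s))$.

**Proposition 1.** *For any sequence of plans,*
$$R(t)\ge\sum_{s\le t}F(b(s))-n-\|\Delta(t)\|_1,\qquad \|q(t)\|_1\le B\big(n+\|\Delta(t)\|_1\big).$$

*Proof.* Let $\rho(s)=\langle r,z(s)-x(s)\rangle$ and $\rho(0)=0$. Then $\rho(s)\le F(f(s))$. A basic solution has at most $n$ nonzero entries, so $\rho(s)\le n$ and $\|f(s)\|_1\le(B-1)n$. By superadditivity,
$$\rho(s-1)+F(b(s))\le F\big(f(s-1)+b(s)\big)=\langle r,x(s)\rangle+\rho(s).$$
Summing over $s$ shows that the scheduled reward is at least $\sum_{s\le t}F(b(s))-n$.

Let $W\ge0$ count the scheduled matches that are unrealized after period $t$. Since $\sum_{s\le t}Mx(s)=\sum_{s\le t}b(s)-f(t)$, we have
$$q(t)=-\Delta(t)+f(t)+MW.$$
Every match with $W_m>0$ contains a type with an empty queue. For each such type, $(MW)_i\le\Delta_i(t)$. Hence $\|W\|_1\le\|\Delta(t)\|_1$, and both claims follow. Q.E.D.

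**Lemma 2.** *At any fixed time $t$ of the pilot, $\mathbb E\|\Delta(t)\|_1\le5L$, and the expected loss so far is at most $9L$.*

*Proof.* We have $\mathbb E\|b(s)-\lambda\|_1\le\sum_i\sqrt{\lambda_i/s}\le\sqrt{n/s}$. Therefore $\sum_{s\le t}\mathbb E[F(\lambda)-F(b(s))]\le2\sqrt{nt}$ and $\mathbb E\|\Delta(t)\|_1\le3\sqrt{nt}$. Now use Proposition 1 with $nt\le2L^2$ and $n\le L$. Q.E.D.

### 4.2. Fluctuations of the Moving Averages

We turn to a main run and condition on its pilot, so the windows are fixed and satisfy (5). All processes are defined for every $t$ by ignoring the tests. Let $\sigma\le\infty$ be the first time a test fires, and let $\mathcal F_t$ be generated by $A(1),\dots,A(t)$.

For the analysis, extend the i.i.d. arrival sequence to times $s\le0$, and define the stationary moving average
$$\nu_i(t)=\frac1{\tau_i}\sum_{k=1}^{\tau_i}A_i(t-k).$$
Then $\nu(t)=\mu(t)$ for $t>H$. Let $\mathcal E=\sum_{t\ge1}\|\mu(t)-\nu(t)\|_1$ be the start-up error. We need two estimates whose constants do not depend on $n$. Both are proved in Appendix B.

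**Lemma 3.** *We have $\mathbb E[\mathcal E]\le5L$, and $\mathbb E\|\delta(t)\|_1\le9L$ for every $t$. Moreover,*
$$\mathbb E\sup_{t\ge0}\Big(\|\delta(t)\|_1-\frac t{4L}\Big)\le CL.$$

**Lemma 4.** *Let $\psi:\mathbb R^n\to\mathbb R$ be $1$-Lipschitz in $\ell_1$. For an integer interval $I$, put $\Psi(I)=\sum_{t\in I}\big(\psi(\nu(t))-\mathbb E\psi(\nu(t))\big)$. Then, for nonempty $I$, $u>0$ and either sign,*
$$\mathbb P\{\pm\Psi(I)>u\}\le\exp\Big(-\frac{u^2}{6|I|}\Big).$$
*For every integer $a$,*
$$\mathbb E\sup_{w\ge0}\Big(\big|\Psi((a,a+w])\big|-\frac w{4L}\Big)\le CL,$$
*and the same bound holds for the intervals $(a-w,a]$.*

### 4.3. Inventory of Agents

The function $\phi$ is $1$-Lipschitz in $\ell_1$. This is immediate for two points that are both inside or both outside $\widehat K$. Otherwise, split the segment joining them at a boundary point of $\widehat K$.

The cone $\widehat K$ is $\mathcal F_H$-measurable, while $(\nu(t))_{t>2H}$ is independent of $\mathcal F_H$. Conditionally on $\mathcal F_H$, we may therefore apply Lemma 4 with $\psi=\phi$ to intervals in $(2H,\infty)$. Define
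$$\beta=\mathbb E[\phi(\nu(2H+1))\mid\mathcal F_H],\qquad \mathcal D=\{\beta\le-1/L\},\qquad \Gamma=\sup_{t\ge0}\big(Q(t)-t/L\big)\ge0.$$
On the event $\mathcal D$, the backlog $p$ has a negative drift.

**Lemma 5.** *We have $\mathbb E[Q(t)\mathbf 1_{\mathcal D}]\le CL$ for every $t$, and $\mathbb E[\Gamma\mathbf 1_{\mathcal D}]\le CL$.*

*Proof.* We first claim that for $t>2H$,
$$\|p(t)\|_1\le\big(\|p(t-1)\|_1+\phi(\nu(t))\big)^+.$$
By (6), the left side equals $\operatorname{dist}_1(p(t-1)+\nu(t),\widehat K)$. If $\phi(\nu(t))\ge0$, the claim is the triangle inequality. Otherwise $\widehat K$ contains the closed $\ell_1$ ball of radius $-\phi(\nu(t))$ around $\nu(t)$, and the right side is the distance to that ball.

Iterating from $p(2H)=0$ gives, on $\mathcal D$,
$$\|p(t)\|_1\le\max_{2H\le u\le t}\Big(\Psi((u,t])-\frac{t-u}L\Big).$$
Lemma 4 for intervals ending at $t$ yields $\mathbb E[\|p(t)\|_1\mathbf 1_{\mathcal D}]\le CL$. Writing $\Psi((u,t])=\Psi((2H,t])-\Psi((2H,u])$, we also obtain, on $\mathcal D$,
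$$\sup_{t\ge0}\Big(\|p(t)\|_1-\frac t{2L}\Big)\le2\sup_{w\ge0}\Big(\big|\Psi((2H,2H+w])\big|-\frac w{4L}\Big).$$
The right side has expectation at most $CL$ by Lemma 4. Adding the bounds of Lemma 3 completes the proof. Q.E.D.

Test (T3) certifies this drift. It is built so that late alarms are rare for *every* value of $\beta$. Let $\sigma_3$ be the first time (T3) fires, ignoring the other tests.

**Lemma 6.** *(a) $\mathbb E[\sigma_3\mathbf 1_{\{\sigma_3<\infty\}}]\le CH$.*

*(b) Almost surely, $\sigma_3=\infty$ implies $\mathcal D$.*

*(c) On $\{\beta\le-50/L\}$, we have $\mathbb P\{\sigma_3<\infty\mid\mathcal F_H\}\le0.05$.*

*Proof.* By Lemma 4,
$$\mathbb P\{\pm(\bar\phi_j-\beta)>u/L\mid\mathcal F_H\}\le\exp(-2^ju^2/6).\tag{7}$$
For $j\ge2$, the $j$th comparison in (T3) can fire only if $\bar\phi_j-\beta$ or $\beta-\bar\phi_{j-1}$ exceeds $5\cdot2^{-j/4}/L$. By (7), this has conditional probability at most $\gamma_j=2\exp(-2\cdot2^{j/2})$. Part (a) follows because $\sum_{j\ge2}2^{j+1}\gamma_j<\infty$.

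For (b), note that $10\sum_{j\ge2}2^{-j/4}<45$. Thus $\sigma_3=\infty$ forces $\bar\phi_j\le-1/L$ for all $j$. By (7) and the Borel–Cantelli lemma, $\bar\phi_j\to\beta$ almost surely.

For (c), the check at time $4H$ fires with probability at most $e^{-16/3}<0.005$, and $\sum_{j\ge2}\gamma_j<0.045$. Q.E.D.

**Proposition 2.** *For every $\lambda$ and every $t$, we have $\mathbb E[Q(\sigma\wedge t)]\le C(1+\alpha)L$.*

*Proof.* Write $\theta=\sigma\wedge t$. Since $\mu(s)\in[0,1]^n$ and $0\in\widehat K$, the process $Q$ increases by at most $2n\le2L$ per period. Test (T2) does not fire before $\sigma$, so
$$Q(\theta)\le(\alpha+2)L+2\theta/L.$$
If $\sigma\le2H$, this is at most $(\alpha+6)L$. If $\sigma_3<\infty$, it is at most $(\alpha+2)L+2\sigma_3/L$.

In the remaining case, $\mathcal D$ holds almost surely by Lemma 6(b). Only (T2) can end the run, because $G$ is constant after time $2H$. So either $\theta=t$, or $Q(\theta)>2\theta/L$. The latter gives $Q(\theta)\le2(Q(\theta)-\theta/L)\le2\Gamma$. Altogether,
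$$Q(\theta)\le(\alpha+6)L+\frac{2\sigma_3}{L}\mathbf 1_{\{\sigma_3<\infty\}}+\big(Q(t)+2\Gamma\big)\mathbf 1_{\mathcal D}\quad\text{a.s.}$$
Lemmas 5 and 6(a) bound the expectation. Q.E.D.

We can now complete the proof of fact (I).

**Proposition 3.** *For every $\lambda$ and every $t$, the expected loss of the main run through time $\sigma\wedge t$ is at most $C(1+\alpha)L$.*

*Proof.* Let $\theta=\sigma\wedge t$. Both $U(s)\in\mathcal U$ and the event $\{s\le\theta\}$ are $\mathcal F_{s-1}$-measurable, and $\langle U(s),\lambda\rangle\ge F(\lambda)$. Hence
$$\mathbb E[\theta]\,F(\lambda)\le\mathbb E\sum_{s\le\theta}\langle U(s),A(s)\rangle.$$
In both stages $F(b(s))=\langle U(s),b(s)\rangle$, by (1) and (3). Also $\Delta=\delta-p$, so $\|\Delta\|_1\le Q$. Since $U(s)$ is constant for $s>2H$ and has entries in $[0,1]$,
$$\sum_{s\le\theta}\langle U(s),A(s)-b(s)\rangle\le G(\theta)+Q(\theta\wedge2H)+Q(\theta).$$
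Proposition 1 now gives
$$\mathbb E[\theta F(\lambda)-R(\theta)]\le n+\mathbb E\big[G(\theta)+Q(\theta\wedge2H)+2Q(\theta)\big].$$
By (T1), $G(\theta)\le\alpha L+1$. Apply Proposition 2 at the times $t\wedge2H$ and $t$. Q.E.D.

### 4.4. Probability of Leaving a Level

We now prove fact (II). In this subsection, $\lambda$ has a GPG of $\epsilon$ and $L\ge200\kappa/\epsilon$. By Lemma 1, $\kappa^2\ge\log n$. Call the pilot *accurate* if $\tau_i\ge\lambda_iH/2$ for all $i$. Define the event
$$\mathcal B_t=\{2\nu(t)-\lambda\notin K^*\}.$$
The next lemma is the only place where the number of facets enters.

**Lemma 7.** *The pilot is accurate with probability at least $0.99$. Given an accurate pilot, for every $t$,*
$$\mathbb P(\mathcal B_t)\le\frac1{100n^2},\qquad \mathbb E\big[\|\nu(t)-\lambda\|_1\mathbf 1_{\mathcal B_t}\big]\le\frac1{7L}.$$

*Proof.* If $\tau_i<\lambda_iH/2$, then $\lambda_i>2/n$ and $\widehat\lambda_i<\lambda_i/2$. By Chernoff's bound, this has probability at most $\exp(-H/(4n^2))$. Since $H\ge200^2n^2\log n$, a union bound proves the first claim.

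Now fix an accurate pilot and a unit vector $v$. Write $\langle v,\lambda-\nu(t)\rangle=\sum_{k=1}^HX_k$, where
$$X_k=\sum_{i:\tau_i\ge k}\frac{v_i}{\tau_i}\big(\lambda_i-A_i(t-k)\big).$$
The $X_k$ are independent and centered, and $|X_k|\le2n/H\le2/(\epsilon H)$. Exactly one agent arrives per period, so
$$\sum_k\operatorname{Var}(X_k)\le\sum_i\frac{\lambda_iv_i^2}{\tau_i}\le\frac2H.$$
Bernstein's inequality gives
$$\mathbb P\{\langle v,\lambda-\nu(t)\rangle>\epsilon/4\}\le\exp(-\epsilon^2H/70).\tag{8}$$

We cover $\mathcal B_t$ by events of this form in two ways. First, every unit inward facet normal $v$ of $K^*$ satisfies $\langle v,\lambda\rangle\ge\epsilon$. On $\mathcal B_t$, one of these $N$ normals therefore has $\langle v,\lambda-\nu(t)\rangle>\epsilon/2$. Second, $\mathcal B_t$ implies $\|\lambda-\nu(t)\|_2>\epsilon/2$. The event in (8) then holds for some $v$ in a fixed $\frac12$-net of the unit sphere with at most $5^n$ points. Hence
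$$\mathbb P(\mathcal B_t)\le\min\{N,5^n\}\,e^{-\epsilon^2H/70}\le e^{2\kappa^2-200^2\kappa^2/70}\le\frac1{100n^2}.$$
Finally, $\mathbb E\|\nu(t)-\lambda\|_1^2\le n\sum_i\lambda_i/\tau_i\le2n^2/L^2$. The last claim follows by Cauchy–Schwarz. Q.E.D.

**Proposition 4.** *If $\alpha$ is a sufficiently large absolute constant, then a level with $L\ge200\kappa/\epsilon$ ends with probability at most $1/4$.*

*Proof.* Condition on an accurate pilot. Outside $\mathcal B_t$, the point $\nu(t)$ is the midpoint of $\lambda$ and a point of $K^*$. By convexity, $K^*$ then contains the Euclidean ball of radius $\epsilon/2$ around $\nu(t)$.

*The committed prices.* By (1) and (3), the linear function $\langle\widehat U-U^*,\cdot\rangle$ is nonnegative on $K^*$. It is nonpositive at $\mu(H+1)=\nu(H+1)$. Outside $\mathcal B_{H+1}$ this point is interior to $K^*$, which forces $\widehat U=U^*$. Thus $\mathbb P\{\widehat U\ne U^*\}\le0.01$.

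*Tests (T2) and (T3).* Suppose $\widehat U=U^*$ and let $t>2H$. Outside $\mathcal B_t$ we have $\phi(\nu(t))\le-\epsilon/2$. On $\mathcal B_t$ we have $\phi(\nu(t))\le\|\nu(t)-\lambda\|_1$. Since $\epsilon L\ge200\sqrt{\log2}$, Lemma 7 gives
$$\beta\le-0.99\,\frac\epsilon2+\frac1{7L}\le-\frac{50}L.$$
By Lemma 6(c), the probability that $\widehat U=U^*$ and (T3) fires is at most $0.05$. If (T2) fires, then $\Gamma>\alpha L$. By Lemma 5 and Markov's inequality, the probability that $\widehat U=U^*$ and (T2) fires is at most $C/\alpha$.

*Test (T1).* For $t\le2H$, decompose
$$G(t)=\sum_{s\le t}\langle U(s)-U^*,A(s)-\lambda\rangle+\sum_{s\le t}\langle U^*-U(s),\mu(s)-\lambda\rangle-\langle U^*,\delta(t)\rangle.$$
The first sum is a martingale whose increments have conditional variance at most one. By Doob's inequality, its expected maximum is at most $2\sqrt{2H}$. By Lemma 3, the expected maximum of the last term is at most $CL$.

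For the middle sum, the choice of $U(s)$ gives $\langle U^*-U(s),\mu(s)\rangle\ge0$. Therefore
$$\begin{aligned}\langle U^*-U(s),\mu(s)-\lambda\rangle&\le\langle U^*-U(s),2\mu(s)-\lambda\rangle\\&\le2\|\mu(s)-\nu(s)\|_1+\langle U^*-U(s),2\nu(s)-\lambda\rangle\\&\le2\|\mu(s)-\nu(s)\|_1+2\|\nu(s)-\lambda\|_1\mathbf 1_{\mathcal B_s}.\end{aligned}$$
The last step uses that $\langle U^*-U(s),\cdot\rangle\le0$ on $K^*$. We apply this to $2\nu(s)-\lambda$ outside $\mathcal B_s$, and to $\lambda$ on $\mathcal B_s$. By Lemmas 3 and 7, these nonnegative bounds have total expectation at most $11L$ over $s\le2H$. Hence $\mathbb E\max_{t\ge0}G(t)\le CL$, and (T1) fires with probability at most $C/\alpha$.

Including the chance of an inaccurate pilot, the level ends with probability at most $0.07+C/\alpha$. Fix $\alpha$ so that this is at most $1/4$. Q.E.D.

### 4.5. Proof of Main Results

*Proof of Theorem 1.* We return to the global clock. Let $L_k=2^kL_0$. Let $T_k\le\infty$ be the period after which level $L_k$ starts, with $T_0=0$. Each $T_k$ is a stopping time. On $\{T_k<\infty\}$, the level starts from an empty system with fresh i.i.d. arrivals. Conditioning on the history at $T_k$ and applying Lemma 2 and Proposition 3, we obtain
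$$\mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big]\le C\sum_{k\ge0}L_k\,\mathbb P\{T_k<t\}.\tag{9}$$

For (a), let $k^*$ be the first index with $L_{k^*}\ge200\kappa/\epsilon$. Since $L_0<2n\le2/\epsilon$, we have $L_{k^*}\le400\kappa/\epsilon$. Proposition 4 gives $\mathbb P\{T_{k^*+j}<\infty\}\le4^{-j}$. The sum in (9) is therefore at most
$$\sum_{k\le k^*}L_k+\sum_{j\ge1}2^{-j}L_{k^*}\le3L_{k^*}\le\frac{1200\,\kappa}{\epsilon}.$$

For (b), if $t<n$, the regret is at most $t\le\sqrt{nt}$. Let $t\ge n$, so that $L_0\le2\sqrt{nt}$. For $k\ge1$, the event $T_k<t$ requires the preceding pilot to have finished. This gives $L_{k-1}^2/n\le t$, and so $L_k\le2\sqrt{nt}$. The sum in (9) is thus at most $4\sqrt{nt}$. Rescaling by $r_{\max}$ completes the proof. Q.E.D.

Corollary 1 follows from Theorem 1(a) and Lemma 1.

### 4.6. Discussion on the Queue Lengths

By Proposition 1, Lemma 2 and Proposition 2, we have $\mathbb E\|q(t)\|_1\le CB\sum_kL_k\mathbb P\{T_k<t\}$. The bounds on this sum show that, under a GPG of $\epsilon$, the expected number of waiting agents is at most $CB\min\{\kappa/\epsilon,\sqrt{nt}\}$ in every period $t$.

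## 5. Lower Bound

Throughout this section, $n\ge10$ and $\epsilon\le10^{-7}/n$. Our instances have two kinds of matches. A *full* match earns a reward equal to its size. Every other match is a self-match with reward zero. The all-ones vector $\mathbf 1$ is then dual feasible, and $K(\mathbf 1)$ is generated by the full matches.

### 5.1. A Sufficient Condition

**Lemma 8.** *Suppose that such an instance has $2k$ distinct types $a_1,a_1',\dots,a_k,a_k'$ and a set $J$ of other types with the following properties.*

1. *The cone $K(\mathbf 1)$ contains the Euclidean ball of radius $2\epsilon$ around $\lambda$. Every integer vector in $K(\mathbf 1)$ can be split into full matches with at most one agent left over.*
2. *We have $\lambda_{a_i},\lambda_{a_i'}\ge1/(4k)$ for all $i$, and $|J|\sum_{j\in J}\lambda_j\le1/400$. Every full match contains a type outside $\{a_1',\dots,a_k'\}$.*
3. *For each $S\subseteq[k]$ there is a vector $w_S$ that agrees with $\sum_{i\in S}(e_{a_i'}-e_{a_i})$ outside $J$. It satisfies $\|w_S\|_\infty\le1$, $\langle w_S,\lambda\rangle\le6\sqrt k\,\epsilon$, and $\langle w_S,\cdot\rangle\ge0$ on $K(\mathbf 1)$.*

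*Then $\lambda$ has a GPG of $\epsilon$ with $U^*=\mathbf 1$. Moreover, every policy, even a clairvoyant one, satisfies $\limsup_t\mathbb E[\mathsf R^{*,t}-\mathsf R^{\pi,t}]\ge c\sqrt k/\epsilon$.*

*Proof.* Let $\|b-\lambda\|_2\le2\epsilon$, and write $b=Mx$ with $x\ge0$ supported on full matches. By property 2, $\sum_mx_m\le3/4+2\epsilon\sqrt n\le1$. Hence
$$\mathcal L_b(U)\ge\langle r,x\rangle=\langle\mathbf 1,b\rangle=\mathcal L_b(\mathbf 1)\quad\text{for all }U.$$
Now let $\|b-\lambda\|_2\le\epsilon$ and $U\neq\mathbf 1$. As in Proposition 1 of Wei et al. (2023), apply this inequality at $b-\epsilon(U-\mathbf 1)/\|U-\mathbf 1\|_2$. This gives $\mathcal L_b(U)-\mathcal L_b(\mathbf 1)\ge\epsilon\|U-\mathbf 1\|_2>0$, which proves the GPG claim.

Let $g(t)\ge0$ count the agents that arrived by time $t$ and have not been used in a full match. Then $\mathsf R^{\pi,t}=t-\|g(t)\|_1$. By property 1, $\mathsf R^{*,t}\ge t-1$ unless the empirical rates are more than $2\epsilon$ from $\lambda$. That event has exponentially small probability as $t\to\infty$. Thus
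$$\mathbb E\big[\mathsf R^{*,t}-\mathsf R^{\pi,t}\big]\ge\mathbb E\|g(t)\|_1-1-o(1).\tag{10}$$

Let $\ell=\lfloor(216\epsilon)^{-2}\rfloor$, so that $\ell\ge2k$. Put $D=\sum_{s=t+1}^{t+\ell}A(s)$ and $\widetilde D=D-\ell\lambda$. The vector $D+g(t)-g(t+\ell)$ counts the agents placed in full matches during $(t,t+\ell]$, so it lies in $K(\mathbf 1)$. On every sample path and for every $S$,
$$\|g(t)\|_1+\|g(t+\ell)\|_1\ge-\langle w_S,D\rangle.$$
Set $Z_i=\widetilde D_{a_i}-\widetilde D_{a_i'}$ and choose $S=\{i:Z_i>0\}$. By property 3,
$$\|g(t)\|_1+\|g(t+\ell)\|_1\ge\sum_{i=1}^kZ_i^+-\sum_{j\in J}|\widetilde D_j|-6\sqrt k\,\epsilon\ell.$$

Each $Z_i$ is a sum of $\ell$ i.i.d. centered variables bounded by $2$. Its variance satisfies $s_i^2\ge2\ell\min\{\lambda_{a_i},\lambda_{a_i'}\}\ge\ell/(2k)\ge1$. Hence $\mathbb EZ_i^4\le3s_i^4+4s_i^2\le7s_i^4$. Hölder's inequality gives
$$\mathbb EZ_i^+=\tfrac12\mathbb E|Z_i|\ge\frac{s_i^3}{2(\mathbb EZ_i^4)^{1/2}}\ge\frac{s_i}6.$$
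By Cauchy–Schwarz and property 2, $\mathbb E\sum_{j\in J}|\widetilde D_j|\le\sqrt\ell/20$. Therefore, for every $t$,
$$\mathbb E\|g(t)\|_1+\mathbb E\|g(t+\ell)\|_1\ge\sqrt{k\ell}\Big(\frac19-\frac1{20}-\frac1{36}\Big)\ge\frac{\sqrt{k\ell}}{36}.$$
By (10), the limit superior of the regret is at least $\sqrt{k\ell}/72-1\ge c\sqrt k/\epsilon$. Q.E.D.

### 5.2. A Network with Many Facets

Let $1\le k\le(n-1)/2$. Take types $a_i,a_i'$ for $i\in[k]$ and a hub type $o$. The full matches among them are $\{a_i,a_i'\}$, $\{a_i,o\}$ and $\{a_i',o\}$, and their self-matches have reward zero. Each of the remaining $n-2k-1$ types has only a full self-match and has rate $2\epsilon$. Set $\lambda_o=2\epsilon\sqrt{2k+1}$. Divide the remaining probability, which is at least $1/2$, equally among the $2k$ types $a_i,a_i'$.

Varying the amounts of the matches $\{a_i,a_i'\}$ shows that
$$K(\mathbf 1)=\Big\{b\ge0:\ \sum_i|b_{a_i}-b_{a_i'}|\le b_o\le\sum_i(b_{a_i}+b_{a_i'})\Big\}.$$
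For integer $b$, the number of agents left for the hub can take every value between the two sums in steps of two. So at most one agent needs to remain unmatched.

The constraint $b_o\ge0$ is redundant, so the cone has at most $2^k+n$ facets. Each of the other $2^k+1$ linear constraints involving $b_o$ has a normal of length $\sqrt{2k+1}$ and slack at least $\lambda_o$ at $\lambda$. All rates are at least $2\epsilon$. This proves property 1. Properties 2 and 3 hold with $J=\{o\}$ and
$$w_S=e_o+\sum_{i\in S}(e_{a_i'}-e_{a_i}).$$

### 5.3. A Network with a Unique Fluid Solution

We now embed the same obstruction, with $k$ of order $\log n$, in a cone with only $n$ facets. Let $k=\max\{1,\lfloor\frac1{10}\log_2n\rfloor\}$. The types are the nodes of the following acyclic directed graph.

- For each $i\in[k]$ there is a complete binary tree of depth $2k$ with root $a_i$, directed away from the root. An additional node $a_i'$ has an arc to $a_i$.
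- For each $S\subseteq[k]$ there is a node $o_S$.
- The last $k$ bits of the address of a leaf encode a set $S\subseteq[k]$. A leaf of tree $i$ that encodes $S$ has an arc to $o_S$ if and only if $i\in S$.

These *core* nodes number $2k4^k+2^k\le\min\{n,16^k\}$. Add isolated nodes to reach $n$ types.

Each node $u$ owns one full match, consisting of $u$ and its out-neighbors. This match has at most three agents. A node that has out-neighbors also has a self-match with reward zero, so Assumption 1 holds.

Restricted to full matches, the system $Mx=b$ reads $x_u=b_u-\sum_{u'\to u}x_{u'}$. Its unique solution is $x_u=\langle v_u,b\rangle$. Here the entry of $v_u$ at $u'$ is the sum of $(-1)^{\text{length}}$ over all directed paths from $u'$ to $u$, including the path of length zero. Consequently
$$K(\mathbf 1)=\{b:\langle v_u,b\rangle\ge0\text{ for all }u\}.$$
This cone has $n$ facets, and each of its integer points splits exactly into full matches.

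We next compute $v_{o_S}$. It has entry $1$ at $o_S$. Its other nonzero entries come from the indices $i\in S$, each of which contributes:

- the entry $2^k$ at $a_i'$ and the entry $-2^k$ at $a_i$;
- at each depth $1\le j\le k$, exactly $2^j$ entries of absolute value $2^{k-j}$;
- at each depth $k<j\le2k$, exactly $2^k$ entries of absolute value $1$.

Thus $\|v_{o_S}\|_\infty\le2^k$ and
$$\|v_{o_S}\|_2^2\le1+k\big(3\cdot4^k+k2^k\big)\le9k4^k.$$
Every other node has $\|v_u\|_2^2\le2k+2$. So $\|v_u\|_2\le3\cdot4^k$ for all $u$, and $\|v_u\|_2=1$ for the isolated nodes and the nodes $a_i'$.

Set $x_u^*=2\epsilon\|v_u\|_2$ for $u\notin\{a_1',\dots,a_k'\}$ and $x^*_{a_i'}=h$. Let $\lambda=Mx^*$, with $h$ chosen so that $\sum_u\lambda_u=1$. The matches owned by core nodes other than the $a_i'$ contribute total mass at most $18\cdot64^k\epsilon$. The isolated nodes contribute at most $2n\epsilon$. Since $1024^k\le1024n$, these two amounts sum to less than $1/2$. Hence $h\ge1/(4k)\ge2\epsilon$.

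It follows that $\langle v_u,\lambda\rangle\ge2\epsilon\|v_u\|_2$ for all $u$, which completes property 1. Let $J$ consist of the core nodes other than the $a_i$ and $a_i'$. Then
$$|J|\sum_{j\in J}\lambda_j\le18\cdot1024^k\epsilon\le\frac1{400},$$
and property 2 follows. Property 3 holds with $w_S=2^{-k}v_{o_S}$. Finally, every optimal fluid solution is supported on the full matches, whose columns are linearly independent. The fluid solution is therefore unique.

*Proof of Theorem 2.* If $n\le\bar N<2n$, use the network of Section 5.3. It has $N=n$ and $k\ge c\log\bar N$. If $\bar N\ge2n$, use the network of Section 5.2 with
$$k=\min\big\{\lfloor(n-1)/2\rfloor,\ \lfloor\log_2(\bar N/2)\rfloor\big\}.$$
It has $N\le2^k+n\le\bar N$ and $k\ge c\min\{n,\log\bar N\}$. In both cases $r_{\max}\le3$, and Lemma 8 gives the result. Q.E.D.

## 6. Conclusion

We determined the minimax regret at all times in multi-way dynamic matching, up to an absolute constant. Neither ignorance of the arrival rates nor matches of more than three agents change its order. For a given Euclidean gap, the number of types contributes a factor of $\sqrt{\log n}$ when the fluid solution is unique, and a factor of $\sqrt n$ in the worst case with ties.

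We have not optimized the constants, and our policy solves more linear programs per period than the primal-dual policy of Wei et al. (2023). A simpler rule with the same guarantee would be valuable in practice. It would also be interesting to extend the smoothing approach to correlated arrivals.

## Appendix A: Properties of the Optimal Cone

*Proof of Lemma 1.* Let $x^*$ and $U$ be optimal in (1) for $b=\lambda$. Since $\sum_mx_m^*\le\|\lambda\|_1=1$, we have $x^*\in\mathcal X$. For every $V\in\mathbb R^n$,
$$\mathcal L_\lambda(V)\ge\langle r,x^*\rangle=\langle U,\lambda\rangle=\mathcal L_\lambda(U).$$
By uniqueness of the minimizer, $U^*=U\in\mathcal U$.

Let $\|b-\lambda\|_2\le\epsilon$. The optimality condition $0\in\partial\mathcal L_b(U^*)$ says that $b=Mx$ for some maximizer $x$ of $\langle r-M^\top U^*,x\rangle$ over $\mathcal X$. The maximum is zero, so $x$ is supported on tight matches. Hence $b\in K^*$.

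Since $K^*\subseteq\mathbb R^n_+$, every $\lambda_i$ is at least $\epsilon$, which gives $\epsilon\le1/n$. The cone $K^*$ is pointed and full-dimensional, so $N\ge n$.

Because $\lambda$ is interior to $K^*$, it remains in $K^*$ after subtracting a small positive multiple of the sum of all tight columns. Some optimal solution is therefore positive on every tight match. If the tight columns were linearly dependent, we could perturb this solution to obtain a second one. Uniqueness thus implies that the tight columns form a basis of $\mathbb R^n$, and so $N=n$. Q.E.D.

Any $n+1$ columns of $M$ satisfy a nontrivial linear relation. If they are all tight, their rewards satisfy the same relation. Outside finitely many hyperplanes of reward vectors, at most $n$ matches can therefore be tight. For such $r$, every $\lambda$ with a positive GPG has a unique fluid solution and $N=n$.

## Appendix B: Additional Proofs

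### B.1. Probabilistic Tools

We use the following standard facts (see, e.g., Boucheron et al., 2013; Vershynin, 2018, for the concentration and covering bounds). Write $[X]_4=(\mathbb EX^4)^{1/4}$.

- *McDiarmid's inequality.* Let $X$ be a function of independent variables that changes by at most $c_s$ when the $s$th variable changes. Then $\mathbb P\{\pm(X-\mathbb EX)>u\}\le\exp(-2u^2/\sum_sc_s^2)$. In particular, $[X-\mathbb EX]_4\le C(\sum_sc_s^2)^{1/2}$.
- *Bernstein's inequality.* A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance at most $V$, exceeds $u$ with probability at most $\exp\big(-u^2/(2V+2au/3)\big)$.
- *Chernoff's bound.* A binomial variable with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.
- *Doob's inequality.* A martingale satisfies $\mathbb E\max_{s\le t}X_s^2\le4\mathbb EX_t^2$.
- *Nets.* The unit sphere in $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points.

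**Lemma 9.** *Let $X_0,X_1,\dots$ be nonnegative random variables. Suppose that $X_\ell^*=\max_{w\le\ell}X_w$ satisfies $[X^*_\ell]_4\le a\sqrt\ell$ for $\ell=H,2H,4H,\dots$. Then*
$$\mathbb E\sup_{w\ge0}\Big(X_w-\frac w{4L}\Big)\le(a+512a^4)L.$$

*Proof.* The supremum is at most $X_H^*+\sum_{j\ge0}\big(X^*_{2^{j+1}H}-2^jL/4\big)^+$. For $x\ge0$ and $y>0$, we have $(x-y)^+\le x^4/y^3$. The $j$th summand therefore has expectation at most $256a^42^{-j}L$. Q.E.D.

### B.2. Proof of Lemma 3

*Proof.* We have $\mathbb E\|\mu(1)-\nu(1)\|_1=1$. For $1\le k<\tau_i$, the difference $\mu_i(k+1)-\nu_i(k+1)$ is centered with variance $\lambda_i(1-\lambda_i)(1/k-1/\tau_i)\le\lambda_i/k$. It vanishes for $k\ge\tau_i$. By (5),
$$\mathbb E[\mathcal E]\le1+2\sum_i\sqrt{\lambda_i\tau_i}\le5L.$$

Let $\widetilde A(s)=A(s)-\lambda$, and define
$$\zeta_i(t)=\sum_{k=0}^{\tau_i-1}\Big(1-\frac k{\tau_i}\Big)\widetilde A_i(t-k)=\frac1{\tau_i}\sum_{k=1}^{\tau_i}\ \sum_{s\in(t-k,t]}\widetilde A_i(s).$$
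Then $\zeta(t)-\zeta(t-1)=A(t)-\nu(t)$, so
$$\|\delta(t)\|_1\le\mathcal E+\|\zeta(0)\|_1+\|\zeta(t)\|_1.$$
Since $\mathbb E\|\zeta(t)\|_1\le\sum_i\sqrt{\lambda_i\tau_i}\le2L$, we obtain $\mathbb E\|\delta(t)\|_1\le9L$. By Lemma 9, it remains to show that
$$\Big[\max_{0\le t\le\ell}\|\zeta(t)\|_1\Big]_4\le C\sqrt\ell\qquad\text{for }\ell=H,2H,4H,\dots\tag{11}$$

For each power of two $\tau\le H$, let $\mathcal C_\tau=\{i:\tau_i=\tau\}$. Partition $(-\tau,\ell]$ into at most $2\ell/\tau$ blocks of length $\tau$. For a block $I$, put
$$Y_{\tau,I}=\sum_{i\in\mathcal C_\tau}\ \max_{\text{intervals }I'\subseteq I}\Big|\sum_{s\in I'}\widetilde A_i(s)\Big|.$$
An interval of length at most $\tau$ meets at most two blocks. The second expression for $\zeta_i$ therefore gives
$$\sum_{i\in\mathcal C_\tau}|\zeta_i(t)|\le2\max_IY_{\tau,I}\qquad\text{for }0\le t\le\ell.$$

Each subinterval of a block is a difference of two prefixes, so Doob's inequality gives $\mathbb EY_{\tau,I}\le4\sum_{i\in\mathcal C_\tau}\sqrt{\lambda_i\tau_i}$. Changing one arrival changes $Y_{\tau,I}$ by at most $2$, so $[Y_{\tau,I}-\mathbb EY_{\tau,I}]_4\le C\sqrt\tau$. Bounding the maximum of fourth powers by their sum, we get
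$$\Big[\max_IY_{\tau,I}\Big]_4\le4\sum_{i\in\mathcal C_\tau}\sqrt{\lambda_i\tau_i}+C(\ell\tau)^{1/4}.$$
Summing over the powers of two $\tau\le H$ bounds the left side of (11) by $16L+C(\ell H)^{1/4}\le C\sqrt\ell$. Q.E.D.

### B.3. Proof of Lemma 4

*Proof.* Let $I=(a,a+w]$. The variable $\Psi(I)$ depends on finitely many arrivals. Changing $A(s)$ from $e_i$ to $e_{i'}$ changes it by at most $\omega_i(s)+\omega_{i'}(s)$, where
$$\omega_i(s)=\frac{|I\cap(s,s+\tau_i]|}{\tau_i}\le1.$$
This weight vanishes for $s\ge a+w$. For $s=a-k$ with $k\ge1$, it is nonzero only if $\tau_i>k$, so it is at most $w/k$. The bounded-difference constants thus satisfy
$$\sum_sc_s^2\le4\Big(2w+\sum_{k>w}\frac{w^2}{k^2}\Big)\le12w.$$
McDiarmid's inequality gives the tail bound, and also $[\Psi(I)]_4\le C\sqrt{|I|}$.

Let $\ell$ be a power of two. Every prefix of $(a,a+\ell]$ is a disjoint union of its dyadic subintervals, with at most one of each length. There are $\ell/2^j$ dyadic subintervals of length $2^j$. Hence
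$$\Big[\max_{w\le\ell}\big|\Psi((a,a+w])\big|\Big]_4\le\sum_{j:\,2^j\le\ell}\Big(\frac\ell{2^j}\Big)^{1/4}C\,2^{j/2}\le C\sqrt\ell.$$
The same argument applies to suffixes of $(a-\ell,a]$. Lemma 9 completes the proof. Q.E.D.
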